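# THE HEDGE TRACKS ANYWAY: HOW MANY BREAKS AN AGGREGATOR WITHOUT FORGETTING SURVIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MLpol weights forecasters by regret accumulated since the first round, and its guarantee compares it with one fixed combination. Run over a pool of memory lengths, it has nevertheless been observed to match an oracle that changes forecaster at every regime break. We determine when such tracking is guaranteed. If the signal follows a splice of experts with $k$ breaks, the worst-case excess loss of MLpol with the gradient trick is $T^{1-2^{-k}}$ up to logarithms. It therefore survives $\log_2\ln T$ breaks, where one break defeats the same rule without the trick. The limit comes from the Gram matrix of the contrasts between experts. If that matrix shrinks by a bounded factor per break, MLpol survives order $\ln T$ breaks. If it is constant, MLpol survives nearly $\sqrt T$ breaks, at the tight rate $\sqrt k\,T^{3/4}$ up to logarithms. Over forgetting least-squares experts, and for every fixed number of breaks, the unmodified aggregator improves polynomially on the worst case of every fixed memory.

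## 1 INTRODUCTION

A forecaster that is best after a regime break may have been poor for years before it. An aggregator that remembers those years should be slow to trust it. The usual remedy is to make the aggregator forget.

MELO (Anonymous, 2026) does without this remedy. Its experts forget at different speeds, but its aggregator, MLpol (Gaillard et al., 2014), forgets nothing, and its oracle inequality uses one expert for the whole stream. The experiments show more. On French electricity load the best fixed expert has RMSE 704.9 MW, the hindsight splice of the best expert in each regime has 690.7, and MELO has 686.2. On the raw taxi pool, however, the same aggregator is held back through an entire regime by regret accumulated earlier. When does an aggregator without forgetting follow the splice, and through how many breaks?

It follows an accurate splice, and the pool's Gram matrix sets the number of breaks. Under the gradient trick, a poor expert loses standing on average only while the aggregate is itself biased. An accurate aggregate therefore keeps every expert within reach.

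**Findings.**

- For arbitrary pools, each break takes a square root of the per-round error, and this is tight (Theorem 1).
- A stable contrast Gram matrix stops the compounding. Both the stability and the nonnegativity of the optimal combination weights are needed (Theorems 2 and 3).
- Hedging over memory lengths breaks the $\sqrt T$ barrier of fixed memories. After one break its excess loss is $\tilde O(T^{4/9})$ (Theorem 4).

| Contrast Gram matrix | Worst-case excess loss | Breaks survived |
|---|---|---|
| Arbitrary | $\tilde\Theta(T^{1-2^{-k}})$ | $\log_2\ln T$ |
| Shrinks by a bounded factor per break | $\tilde O(C^kT^{3/4})$ | $\Theta(\ln T)$ |
| Constant | $\tilde\Theta(\sqrt k\,T^{3/4})$ | $\tilde\Theta(\sqrt T)$ |
| Constant, and fixed as $T$ grows | $\tilde\Theta(k\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |

Table 1: **The Gram matrix sets the number of breaks.** Pools have bounded size, and surviving means sublinear excess loss. The first row is Theorem 1 with an exact splice. The others are Theorems 2 and 3, the last two for $2\le k\le c\sqrt T$.

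## 2 RELATED WORK

**Tracking by design.** Fixed share (Herbster & Warmuth, 1998), truncated regrets (Tammelin et al., 2015) and pruned histories (Mhaisen & Iosifidis, 2025) obtain tracking by changing the update. Methods designed for curved losses reach $T^{1/3}P^{2/3}$ in the horizon $T$ and path length $P$ (Zhang et al., 2025; Li et al., 2026). We do not improve those minimax rates. Our subject is the deployed rule, for which we know of no earlier guarantee against a switching sequence of experts.

**Learners without forgetting.** Follow-the-regularized-leader can have linear dynamic regret at constant path length (Jacobsen & Cutkosky, 2022). On exact losses, its standard versions never beat the best fixed action by much (Gofer & Mansour, 2016; Guzmán et al., 2021). Closest to our work, Guzmán et al. give an example on which the linearized version has negative linear regret. We give conditions under which linearization must help, with matching lower bounds.

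**Borrowed tools.** The potential bound for MLpol and its self-bounding use come from Gaillard et al. (2014). The quadratic drift argument is modelled on MaxWeight scheduling (Tassiulas & Ephremides, 1992). Lemma A.3 is a variant, with slack, of the boundedness of error diffusion (Adler et al., 2005). The $\sqrt T$ barrier for linear forecasters is known on total-variation classes (Baby & Wang, 2019).

## 3 THE AGGREGATOR AND ITS DEBTS

At round $t\le T$, the pool announces $z_t\in[-1,1]^N$, the learner predicts $\hat y_t=p_t^\top z_t$, and $y_t\in[-1,1]$ is revealed. The stream is adapted to a filtration $(\mathcal F_t)$. *Predictable* means $\mathcal F_{t-1}$-measurable, and $L_T$ denotes cumulative squared loss.

**MLpol aggregation.** We use the update implemented in MELO:
$$r_{t,j}=2(y_t-\hat y_t)(z_{t,j}-\hat y_t),\qquad R_{t,j}=\sum_{s\le t}r_{s,j},\qquad V_{t,j}=\sum_{s\le t}r_{s,j}^2,$$
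$$p_{t+1,j}\propto\eta_{t,j}[R_{t,j}]_+,\qquad \eta_{t,j}=\Big(1+V_{t,j}+\max_{s\le t,\,i}r_{s,i}^2\Big)^{-1}.\tag{1}$$
Here $\eta_{0,j}=1$, and weights are uniform when no regret is positive. We call $-R_{t,j}$ the *debt* of expert $j$. Put
$$\Lambda=16N\ln(1+64T),\qquad \Omega=12\sqrt{\Lambda T}.$$

**Signals.** An adapted sequence $\mu_t\in[-1,1]$ is a *signal* if it encompasses the pool (cf. Chong & Hendry, 1986):
$$\mathbb E\big[(y_t-\mu_t)(z_{t,j}-\mu_t)\mid\mathcal F_{t-1}\big]=0\quad\text{for all }j.\tag{2}$$
There are three examples.

- The conditional mean $\mathbb E[y_t\mid\mathcal F_{t-1},z_t]$ is a signal.
- So is the label $y_t$, which covers individual sequences.
- So is $q_t^\top z_t$ when the Bates–Granger (1969) weights $q_t$ are nonnegative. These minimise $\mathbb E[(y_t-q^\top z_t)^2\mid\mathcal F_{t-1}]$ subject only to $\mathbf 1^\top q=1$, and (2) is their first-order condition.

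Write $a_t=\hat y_t-\mu_t$ and $e_{t,j}=z_{t,j}-\mu_t$, and define
$$\mathcal E_t=\mathbb E\sum_{s\le t}a_s^2,\qquad A_j(s,t)=\mathbb E\sum_{s<n\le t}e_{n,j}^2.$$
By (2), $\mathcal E_T=\mathbb E[L_T(\hat y)-L_T(\mu)]$.

**Splices.** A splice with $k$ breaks consists of fixed times $0=t_0<\dots<t_{k+1}=T$ and experts $j_0,\dots,j_k$. It plays $j_i$ on $(t_i,t_{i+1}]$. Its error is $A=\sum_iA_{j_i}(t_i,t_{i+1})$, and the expected regret against it is $\mathcal E_T-A$.

**Contrasts.** Let $\Pi$ project orthogonally away from the consensus direction $\mathbf 1$. The *contrast Gram matrix* is
$$G_t=\mathbb E[\Pi z_tz_t^\top\Pi\mid\mathcal F_{t-1}].$$
Movement of the consensus does not affect it.

## 4 GUARANTEES FOR THE AGGREGATOR

All proofs are in Appendix A.

**Theorem 1 (One square root per break).** *(a) For every stream, signal and splice with $k$ breaks and error $A$,*
$$\mathcal E_T\le196\,T\Big(\frac{A+\Lambda}{T}\Big)^{2^{-k}}.$$
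*(b) For integers $k\ge0$, $T\ge2^{k+2}$ and $0\le A\le T/2-1$, there is a three-expert stream, with its conditional mean as signal, and a splice with $k$ breaks and error $A$, such that*
$$\mathcal E_T\ge\frac{T}{576}\Big(\frac{A+1}{T}\Big)^{2^{-k}}.$$

For three experts, the bounds match up to an absolute constant once $A\ge\ln T$. For an exact splice with at most $k$ breaks, the worst-case excess is $o(T)$ if and only if $\log_2\ln T-k\to\infty$.

The next theorem lets the signal be any moving convex combination. Let $\Delta_N$ be the simplex, and assume:

**(S)** $q_t^\top z_t$ is a signal for predictable $q_t\in\Delta_N$ with $\frac12\sum_{t\ge2}\|q_t-q_{t-1}\|_1\le P$ almost surely.

Each break contributes at most one to $P$. The conditional mean need not lie in the span of the pool.

**Theorem 2 (Stable contrasts give tracking).** *Assume (S).*

*(a) If $G_{t-1}\preceq\kappa_tG_t$ for predictable $\kappa_t\ge1$ with $\prod_{t\ge2}\kappa_t\le\kappa$, then*
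$$\mathcal E_T\le4\sqrt{\kappa(1+P)\,T\,\Omega}.$$
*(b) If $G_t\equiv G$, then also $\mathcal E_T\le C_G(1+P)\,\Omega$, where $C_G$ depends only on $G$.*

Part (a) involves no condition number, so near-duplicate experts are allowed. Growth of the contrasts is free, and only shrinkage enters $\kappa$.

**Theorem 3 (The rates and hypotheses are needed).** *There are absolute constants $c,C>0$ such that (a) and (b) hold for all large $T$.*

*(a) For each integer $2\le P\le c\sqrt T$, some three-expert stream with constant $G_t$ satisfies (S) and has $\mathcal E_T\ge c\sqrt P\,T^{3/4}$. Another, whose Gram matrix depends on neither $P$ nor $T$, has $\mathcal E_T\ge cP\sqrt T$. In both, $q_t$ changes at most $P$ times.*

*(b) Some three-expert stream satisfying (S) has $\mathcal E_T\ge cT$, although $(q_t,G_t)$ changes at most $1+\log_2T$ times, with $\kappa_t\le C$ at each change.*

*(c) Let $z_t$ be i.i.d. and independent of $\mathcal F_{t-1}$, with contrast Gram matrix $G$ of rank $N-1$. Suppose the Bates–Granger weights for $t\le T/2$ are a fixed $w\notin\Delta_N$. Then, for some $j$, one break to $y_t=z_{t,j}$ causes expected regret at least $c_{w,G}T$ against the best convex combination of each half. Here $c_{w,G}>0$, and $T$ is large in terms of $w$ and $G$.*

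## 5 THE HEDGE BEATS EVERY FIXED MEMORY

We now return to a pool of memories. Let $\phi_t\in\mathbb R^d$ be deterministic features, such as frozen base forecasts with an intercept. For $\gamma=1-1/h$ and a fixed ridge $\lambda>0$, the exponentially weighted least-squares (EWLS) expert with memory $h$ predicts
$$\phi_t^\top H_{t-1}^{-1}\sum_{s<t}\gamma^{t-1-s}y_s\phi_s,\qquad H_t=\lambda I+\sum_{s\le t}\gamma^{t-s}\phi_s\phi_s^\top,$$
clipped to $[-1,1]$. This is MELO's recursion with persistent ridge and no inflation, started from zero.

**Theorem 4 (Below the $\sqrt T$ barrier).** *Let the conditional mean be $\mu_t=u_t^\top\phi_t$, where $\|u_t\|,\|\phi_t\|\le U$ and the deterministic sequence $u_t$ changes at most $k$ times. Let the pool have polylogarithmic size and contain the EWLS experts for all powers of two $h\in[2,T]$. Then*
$$\mathcal E_T=\tilde O\big(T^{(1-9^{-k})/2}\big),$$
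*where $\tilde O$ hides powers of $\ln T$ and constants depending on $k,d,U,\lambda$.*

*In contrast, for $T\ge16$, every forecaster linear in the labels has excess loss at least $\sqrt T/16$ on some such stream with $\phi_t\equiv1$ and at most one break.*

The second statement covers every fixed memory and every fixed mixture of memories. Hence no comparison with a single grid point, such as the oracle inequality of Anonymous (2026), can give the first.

## 6 WHY IT WORKS

**Linearization forgives.** With exact losses, the expected regret increment of expert $j$ is $\mathbb E[a_t^2-e_{t,j}^2]$, so a poor expert acquires debt at a constant rate. Take two constant experts $0$ and $1$, and a label that switches from $0$ to $1$ halfway. Rule (1) run on exact losses then loses $T/2-O(1)$. With the gradient trick, (2) gives
$$\mathbb E\,r_{t,j}=2\,\mathbb E[a_t^2-a_te_{t,j}].\tag{3}$$
The expert's error now counts only through its product with the aggregate's bias.

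**A small bias creates a large debt.** A bias $\beta$ held for $n$ rounds costs $n\beta^2$. It can leave a distant expert with debt of order $n\beta$, to be repaid if that expert becomes the right one. This is the square root in Theorem 1.

**Repeating the amplification needs shrinking contrasts.** To turn its debt into another long period of small bias, the distant expert must move close to the aggregate. A stable Gram matrix prevents this, and the debt of the correct combination stays small on average over time.

## 7 CONCLUSION

The gradient trick gives MLpol a tracking ability that static oracle inequalities do not show. It lasts for $\log_2\ln T$ breaks in general, and for nearly $\sqrt T$ breaks when the contrasts are stable.

These results concern rates. Their constants are too large to certify the observed margins on a five-year daily stream. The stability in Theorem 2 is conditional on the past, which is restrictive for strongly autocorrelated pools. Theorem 4 needs uninflated experts in the pool, and we do not know whether its exponent is sharp.

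## A PROOFS FOR THE TRACKING GUARANTEES

### A.1 The MLpol potential

Note that $|r_{t,j}|\le8$ and $\mathcal E_T\le4T$. Put $\Phi_t=\sum_j\eta_{t,j}[R_{t,j}]_+^2$ and $\pi_t=\prod_j\eta_{t,j}/\eta_{t-1,j}\le1$.

**Lemma A.1 (Potential bounds).** *On every sequence:*

*(i) $R_{t,j}\le\sqrt{\Lambda(65+V_{t,j})}\le\Omega$.*

*(ii) $\Phi_t\ge\pi_t\big(\Phi_{t-1}+\sum_{j:R_{t-1,j}\ge0}\eta_{t-1,j}[r_{t,j}]_+^2\big)$.*

*(iii) $\max_jR_{t,j}\ge0$, and $p_{t,j}>0$ implies $R_{t-1,j}\ge0$.*

*Proof.* For real $R$ and $r$,
$$[r]_+^2\,\mathbb 1\{R\ge0\}\le[R+r]_+^2-[R]_+^2-2[R]_+r\le r^2.$$
Apply this to $(R_{t-1,j},r_{t,j})$ and sum with weights $\eta_{t-1,j}$. The cross term vanishes because $p_t^\top r_t=0$. The left inequality gives (ii), since $\eta_{t,j}\ge\pi_t\eta_{t-1,j}$. The right one gives
$$\Phi_t-\Phi_{t-1}\le\sum_j\frac{r_{t,j}^2}{1+V_{t-1,j}}.$$
As $x\le16\ln(1+x)$ on $[0,64]$, telescoping yields $\Phi_t\le\Lambda$, and (i) follows.

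By (ii), a positive potential stays positive. If $R_{t-1}=0$, the weights are uniform and the coordinates of $R_t$ sum to zero. So at every round $R_t=0$ or $\Phi_t>0$, which gives (iii). □

### A.2 The cost of one break

**Lemma A.2 (Break inequality).** *For every expert $j$ and $0\le s\le t\le T$,*
$$\mathcal E_t\le6\sqrt{(\mathcal E_s+\Lambda)A_j(0,s)}+4A_j(s,t)+21\Lambda.$$

*Proof.* Write $A'=A_j(0,s)$ and $A''=A_j(s,t)$. Since $r_{n,j}^2\le32(a_n^2+e_{n,j}^2)$, Lemma A.1(i) and Jensen's inequality give
$$\tfrac12\mathbb ER_{t,j}\le\tfrac12\sqrt{65\Lambda}+\sqrt{8\Lambda\mathcal E_t}+\sqrt{8\Lambda A'}+\sqrt{8\Lambda A''}.$$
By (3) and Cauchy–Schwarz, applied separately before and after $s$,
$$\mathcal E_t\le\tfrac12\mathbb ER_{t,j}+\sqrt{\mathcal E_sA'}+\sqrt{\mathcal E_tA''}.\tag{4}$$
Now use $\Lambda\ge65$ and
$$\sqrt{\mathcal E_tA''}\le\tfrac14\mathcal E_t+A'',\qquad\sqrt{8\Lambda\mathcal E_t}\le\tfrac14\mathcal E_t+8\Lambda,\qquad\sqrt{8\Lambda A''}\le A''+2\Lambda.$$
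Since $\sqrt{\mathcal E_s}+\sqrt{8\Lambda}\le3\sqrt{\mathcal E_s+\Lambda}$, rearranging proves the claim. □

### A.3 Proof of Theorem 1

**Upper bound.** Put $\alpha=(A+\Lambda)/T$. We may assume $\alpha\le1$. Let $x_i=(\mathcal E_{t_{i+1}}+\Lambda)/T$. Lemma A.2 for expert $j_i$, with $A_{j_i}(0,t_i)\le4T$, gives
$$x_0\le22\alpha,\qquad x_i\le12\sqrt{x_{i-1}}+22\alpha.$$
Since $12\cdot14+22\le196$, induction gives $x_i\le196\,\alpha^{2^{-i}}$.

**Lower bound.** For the first $A+1$ rounds, let $z_t=(0,-\frac12,-\frac12)$. The first label is uniform on $\{0,-1\}$, and the next $A$ labels equal $\frac12$. Expert 2 has error exactly $A$ on these rounds.

Work on the event $y_1=0$. Then $R_1=(\frac29,-\frac19,-\frac19)$. In the next $A$ rounds MLpol follows expert 1, and experts 2 and 3 end with debt $\frac19+\frac A2\ge\theta T$, where $\theta=(A+1)/(9T)$.

Let $n=\lfloor T2^{-k-2}\rfloor\ge T2^{-k-3}$. Append blocks $i=0,\dots,k$ of length $n_i=2^in$, with constant label
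$$\beta_i=\tfrac12\,\theta^{2^{-i-1}}.$$
Expert 1 predicts $0$. The *correct* expert, 2 for even $i$ and 3 for odd $i$, predicts $\beta_i$, and the other predicts $-1$. The blocks fit within $T$ rounds, and in any remaining rounds all values are zero. The correct experts form a splice with $k$ breaks and error $A$.

While $\hat y_t=0$, the regret of expert 1 stays at $\frac29$. During block $i$ the correct expert repays $2n_i\beta_i^2$, and the other acquires debt $2n_i\beta_i$. Moreover,
$$2n_0\beta_0^2\le\theta T,\qquad n_i\beta_i^2=n_{i-1}\beta_{i-1}.$$
By induction, neither of their regrets ever becomes positive, so $\hat y_t=0$ throughout. The last block costs $n_k\beta_k^2\ge T\theta^{2^{-k}}/32$. The event has probability $\frac12$, and $9^{-2^{-k}}\ge\frac19$, which gives (b). □

**Remark A.1 (Other rules).** Suppose a rule keeps $R_{t,j}\le\Omega'$ and gives weight at most $1/T$ to any expert trailing the largest regret by $\Omega'$ or more. Such rules are mean-based in the sense of Braverman et al. (2018). Exponentiated gradient with step $T^{-1/2}$ is one, with $\Omega'=O(\sqrt T\ln(NT))$.

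Inequality (4) then gives Theorem 1(a) with $\Omega'$ in place of $\Lambda$. In the construction above, each of the $A$ rounds widens the lead of expert 1 by at least $\frac12$, whatever the weights. While both leads are at least $\Omega'$, we have $|\hat y_t|\le2/T$, so their changes differ from those computed above by at most $4$ in total. Hence (b) also holds, with a smaller constant, for $A\ge4\Omega'+20$.

### A.4 Proof of Theorem 2(a)

If $N>T$, then $\Omega\ge T$ and the claim is trivial. So assume $N\le T$, which gives $4N\le\Omega$. Put $D_{t,j}=\Omega-R_{t,j}\ge0$ and $\rho_t=\Pi R_t$. Then $\rho_t-\rho_{t-1}=2(y_t-\hat y_t)\Pi z_t$, and (2) gives
$$\mathbb E[\rho_t-\rho_{t-1}\mid\mathcal F_{t-1}]=2G_t(q_t-p_t),\qquad\mathbb E\sum_tq_t^\top r_t=2\mathcal E_T.\tag{5}$$

**The average debt is small.** The ranges of the $G_t$ increase, and $\Pi z_t\in\operatorname{range}G_t$ almost surely. Thus $\rho_t\in\operatorname{range}G_t$. With $G_t^+$ the pseudoinverse, define
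$$Q_t=\rho_t^\top G_t^+\rho_t=\sup_v\,\{2v^\top\rho_t-v^\top G_tv\},\qquad Q_0=0,\quad\kappa_1=1.$$
The variational form shows $\rho_{t-1}^\top G_t^+\rho_{t-1}\le\kappa_tQ_{t-1}$. Also $\mathbb E[z_t^\top\Pi G_t^+\Pi z_t\mid\mathcal F_{t-1}]=\operatorname{rank}G_t\le N$. Expanding the square,
$$\begin{aligned}\mathbb E[Q_t\mid\mathcal F_{t-1}]&\le\kappa_tQ_{t-1}+4R_{t-1}^\top(q_t-p_t)+16N\\&\le\kappa_tQ_{t-1}+4\big(2\Omega-q_t^\top D_{t-1}\big),\end{aligned}$$
where $R_{t-1}^\top p_t\ge0$ by Lemma A.1(iii). Divide by the predictable factor $\prod_{s\le t}\kappa_s\in[1,\kappa]$, take expectations and sum. Since $Q_T\ge0$,
$$\mathbb E\sum_tq_t^\top D_{t-1}\le2\kappa T\Omega.\tag{6}$$

**Small debts are cheap to repay.** For $L>0$, let $\bar D_{t,j}=\min\{D_{t,j},L\}$. Summation by parts gives, pathwise,
$$\sum_tq_t^\top(\bar D_{t-1}-\bar D_t)\le q_1^\top\bar D_0+\sum_{t<T}(q_{t+1}-q_t)^\top\bar D_t\le L(1+P).\tag{7}$$
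The excess $[D_{t,j}-L]_+$ falls by at most $8$ per round, and only when $D_{t-1,j}>L$. Therefore
$$r_{t,j}=D_{t-1,j}-D_{t,j}\le\bar D_{t-1,j}-\bar D_{t,j}+8D_{t-1,j}/L.$$
With (5)–(7), this yields $2\mathcal E_T\le L(1+P)+16\kappa T\Omega/L$. Optimising $L$ proves the claim. □

### A.5 Proof of Theorem 2(b)

**Lemma A.3 (Nearly greedy walks are bounded).** *Fix vectors $v_1,\dots,v_N$ and $S>0$. Let $x_0=0$ and*
$$x_t-x_{t-1}=\sum_{i,j}q_{t,i}p_{t,j}(v_i-v_j),\qquad p_t,q_t\in\Delta_N.$$
*Suppose $\langle x_t,v_i-v_j\rangle\le S$ for all $i$ whenever $p_{t,j}>0$. Then $\|x_t\|\le CS$, where $C$ depends only on the $v_i$.*

*Proof.* Call the vectors $v_i-v_j$ edges. We may assume one is nonzero. Let $F$ range over the finitely many subspaces spanned by sets of edges, including $\{0\}$. Let $\ell$ be the largest edge length, and $\sigma>0$ the smallest value of $\operatorname{dist}(f,F)$ over all $F$ and edges $f\notin F$. Define
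$$\theta_0=0,\qquad\theta_{m+1}=\theta_m+\Big(\frac{2S+\ell\sqrt{\theta_m}}{\sigma}\Big)^2,\qquad\Psi(x)=\max_F\big\{\operatorname{dist}(x,F)^2+\theta_{\dim F}\big\}.$$

Let $F$, of dimension $m$, attain the maximum at $x_t$. Let $g$ be the component of $x_t$ orthogonal to $F$. Comparison with $\{0\}$ gives $\|x_t-g\|^2\le\theta_m$.

Suppose an edge $f$ has $\langle f,g\rangle>0$. Then $f\notin F$, and comparison with $F+\mathbb Rf$ gives
$$\frac{\langle f,g\rangle^2}{\operatorname{dist}(f,F)^2}\ge\theta_{m+1}-\theta_m.$$
Hence $\langle f,g\rangle\ge2S+\ell\sqrt{\theta_m}$, and so $\langle f,x_t\rangle\ge2S$. By hypothesis, such an edge has coefficient zero at step $t$. Thus $\langle g,x_t-x_{t-1}\rangle\le0$.

Since $2g$ is a subgradient of the convex function $\Psi$ at $x_t$, we get $\Psi(x_t)\le\Psi(x_{t-1})$. Finally, $\|x_t\|^2\le\Psi(x_t)\le\Psi(0)\le\theta_{N-1}$, which is proportional to $S^2$. □

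To prove the theorem, take for $v_j$ the columns of $G^{1/2}$, and $x_t=G^{1/2}\sum_{s\le t}(q_s-p_s)$. By (5), $M_t=\rho_t-2G^{1/2}x_t$ is a martingale with $\mathbb E\|M_T\|^2\le16NT$. By Doob's inequality, $W=\max_t\|M_t\|$ has $\mathbb EW\le\Omega$. Moreover,
$$|R_{t,i}-R_{t,j}-2\langle x_t,v_i-v_j\rangle|\le2W.\tag{8}$$
If $p_{t,j}>0$, Lemma A.1 gives $R_{t,i}-R_{t,j}\le\Omega+8\le2\Omega$. So Lemma A.3 applies pathwise with $S=\Omega+W$.

Then (8) and $\max_iR_{t,i}\ge0$ give $D_{t,j}\le C_GS$ for all $t$ and $j$. With $L=C_GS$, inequality (7) reads $\sum_tq_t^\top r_t\le C_GS(1+P)$. Take expectations and use (5). □

### A.6 Proof of Theorem 3

**Part (a).** Take constant experts $z_t=(1,0,\delta)$ with $0<\delta\le\frac18$. All constants below are independent of $\delta$. Put $m_t=2\sum_{s\le t}(y_s-\hat y_s)$, so that
$$R_{t,1}=R_{t,2}+m_t,\qquad R_{t,3}=R_{t,2}+\delta m_t.$$

*Warm-up.* For $n=\lfloor T/2\rfloor$ rounds, draw fair labels in $\{0,1\}$ and take $q_t=(\frac12,\frac12,0)$. By (5) and Lemma A.1(i), $2\mathcal E_n\le\Omega$. Call a round *central* if $\hat y_t\in[\frac14,\frac34]$. By Markov's inequality, with probability at least $\frac12$, all but $16\Omega=o(T)$ of these rounds are central. Work on this event.

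In a central round $|r_{t,j}|\ge\frac1{16}$ for every $j$. Hence all $\eta_{t,j}$ lie between two constant multiples of $1/T$ for $t\ge\lceil T/4\rceil$. In particular, the product of the later $\pi_t$ is bounded below.

Since $p_t^\top r_t=0$, each central round also has an expert with positive weight and $r_{t,j}\ge\frac1{16}$. Apply Lemma A.1(ii)–(iii), counting the at least $T/5$ central rounds between $\lceil T/4\rceil$ and $n$. This bounds $\Phi_t$ below by a positive constant for all $t\ge n$, whatever the later labels.

So from then on $\max_jR_{t,j}\ge c_1\sqrt T$, and any expert with at least half the largest regret receives weight at least $c_2$. With $M=c_1\sqrt T/(2\delta)$, the next prediction satisfies:

- $\hat y\ge c_2$ if $m\ge0$, because expert 1 leads;
- $\hat y\ge c_2\delta$ if $-M\le m<0$, because expert 3 has at least half the regret of the leading expert 2;
- $\hat y\le1-c_2$ if $m\le0$, because expert 2 leads.

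Also $|m_n|=O(\Omega)$. Indeed, just before the last central round, expert 1 and one other have regret in $[0,\Omega]$, and only $O(\Omega)$ warm-up rounds follow.

*Cycles.* Play label $0$, with $q_t$ on expert 2, until $m<-M$. Then play label $1$, with $q_t$ on expert 1, until $m>0$. Run $K=\lfloor P/2\rfloor$ such cycles and keep the last label afterwards.

By the three bounds, the cycles take $O(\Omega+K\sqrt T/\delta^2)$ rounds. They fit in the horizon if $K\le c_3\delta^2\sqrt T$. Each phase with label $1$ lasts at least $M/2$ rounds, each costing at least $c_2^2$. Thus $\mathcal E_T\ge c_4K\sqrt T/\delta$. The choices $\delta^2=K/(c_3\sqrt T)$ and $\delta=\frac18$ give the two claims.

**Part (b).** Use the first round of Appendix A.3 and work on the event $y_1=0$. Afterwards let $y_t=B_t/8$ for independent fair bits $B_t$. Expert 1 predicts $0$. In block $i=0,1,\dots$, the correct expert, alternating as before, predicts $B_t/8$, and the other predicts $-\frac14$. Block $i$ ends after $2^i$ ones, so the current block is predictable and at most $1+\log_2T$ blocks start.

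While $\hat y_t=0$, the correct expert repays $2^i/32$ in block $i$, and the other acquires debt $2^{i+1}/32$. The initial debt is $\frac19>\frac1{32}$. So $\hat y_t=0$ for all $t\ge2$, and $\mathcal E_T\ge(T-1)/256$. After round one, $G_t$ alternates between two fixed matrices of rank two, so each change admits an absolute constant $\kappa_t$.

**Part (c).** Let $n=\lfloor T/2\rfloor$, and let $\nu$ be the smallest positive eigenvalue of $G$. The first identity in (5) holds with $w$ in place of $q_t$, so
$$\|\mathbb ER_n\|\ge\Big\|2G\sum_{t\le n}(w-\mathbb Ep_t)\Big\|\ge2n\nu\operatorname{dist}(w,\Delta_N).$$
Every coordinate is at most $\Omega=o(T)$. Hence some $j$ has $\mathbb ER_{n,j}\le-c'T$, with $c'>0$ depending on $w$ and $G$.

After the break, this expert has weight zero for at least $-R_{n,j}/8\le T-n$ rounds. In each of them $p_t$ is at distance at least one from the $j$th vertex, so the conditional expected loss is at least $\nu$, while expert $j$ loses nothing.

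Before the break, the conditional risk of predictable weights $p$ is $(p-w)^\top G(p-w)$ plus a term independent of $p$. So MLpol gains nothing there over the best convex combination. □

### A.7 Proof of Theorem 4

**One expert.** Fix $h$ and put $\ell_t=\phi_t^\top H_{t-1}^{-1}\phi_t$. Before clipping, the error is a centred noise term plus a deterministic bias. The residuals $y_s-\mu_s$ are orthogonal with variance at most one, so the noise term has variance at most $\ell_t$. By Cauchy–Schwarz, the squared bias is at most $\ell_tJ_t$, where
$$J_t=\lambda\|u_t\|^2+\sum_{s<t}\gamma^{t-1-s}\langle\phi_s,u_s-u_t\rangle^2.$$
Clipping cannot increase the error, so $\mathbb Ee_{t,h}^2\le\min\{4,\ell_t(1+J_t)\}$.

Call the $\lceil h\ln T\rceil$ rounds after a break a *burn-in*. Outside burn-ins, $J_t\le\lambda U^2+4U^4$.

Since $H_t\succeq\gamma(H_{t-1}+\phi_t\phi_t^\top)$, the log-determinant argument of Anonymous (2026, Lemma A.2) gives
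$$\tfrac12\min\{1,\ell_t\}\le\ln(1+\ell_t)\le\ln\frac{\det H_t}{\det H_{t-1}}+\frac{2d}h.$$
Summing, with $\lambda I\preceq H_t\preceq(\lambda+U^2T)I$, we obtain
$$A_h(s,t)=\tilde O\Big(1+\frac{t-s}h+h\Big).\tag{9}$$
The last term is absent if $(s,t]$ meets no burn-in.

**Two handovers per break.** Up to the first break, Lemma A.2 with $s=0$ and the longest memory gives $\mathcal E=\tilde O(1)$.

Now let $(\tau,\tau']$ be a regime, and suppose $\mathcal E_\tau=\tilde O(T^\alpha)$ with $0\le\alpha\le\frac12$. Put $\alpha'=(1+\alpha)/3$ and $\alpha''=(1+\alpha')/3$, so that $\frac13\le\alpha'\le\alpha''\le\frac12$. Choose grid memories $h\asymp T^{\alpha'}$ and $h'\asymp T^{1-\alpha''}$, and let $s=\min\{\tau+\lceil h'\ln T\rceil,\tau'\}$.

For the short memory, (9) gives
$$A_h(0,\tau)=\tilde O(T^{1-\alpha'}),\qquad A_h(\tau,s)=\tilde O(h+h'/h)=\tilde O(T^{\alpha'}).$$
Since $(\alpha+1-\alpha')/2=\alpha'$, Lemma A.2 yields $\mathcal E_s=\tilde O(T^{\alpha'})$.

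For the long memory, $(s,\tau']$ meets no burn-in, so
$$A_{h'}(0,s)=\tilde O(T^{1-\alpha''}),\qquad A_{h'}(s,\tau')=\tilde O(T^{\alpha''}).$$
Lemma A.2 yields $\mathcal E_{\tau'}=\tilde O(T^{\alpha''})$. Finally $\frac12-\alpha''=\frac19(\frac12-\alpha)$, and induction from $\alpha=0$ proves the upper bound.

**Linear forecasters.** Let $\hat y_t=\sum_{s<t}W_{ts}y_s$ with deterministic weights, and put $v_t=\sum_sW_{ts}^2$. Take $\mu_t=\frac12\mathbb 1\{t\ge\tau\}$ with independent fair noise $\pm\frac12$. The variance at round $t$ is $v_t/4$.

If $0\le t-\tau\le1/(4v_t)$, Cauchy–Schwarz gives $|\sum_{\tau\le s<t}W_{ts}|\le\frac12$, so the bias is at least $\frac14$ in absolute value. Averaged over $\tau\in\{1,\dots,T\}$, the excess at any round $t\ge T/2$ is at least
$$\frac{v_t}4+\frac{\min\{t,\,1/(4v_t)\}}{16T}\ge\frac1{8\sqrt T}.$$
Summing over these rounds shows that some $\tau$ gives excess at least $\sqrt T/16$. □
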